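\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\textbf{The Exact Asymptotic Cost of Extreme Population Selection by the Gini Index of Cluster Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider selecting, among $K$ populations, the one whose cluster means have the smallest Gini index, given that this index is at least $\delta^*$ below the others. Cluster means are seen only through sampled units, and both stages of sampling are with replacement. No parametric model is assumed. We require bounded cluster means, a population mean of at least $\mu_0$, within-cluster variances of at most $\sigma^2$ and bounded fourth moments, with all bounds known. For fixed $K$ and fixed error probability $\delta<1/2$, we prove that the minimax expected number of observations over all sequential designs is
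\[
(1+o(1))\,B_K(\delta)\,\frac{\sigma^2}{\mu_0^2\sqrt{2\pi e}}\,\frac{\log(1/\delta^*)}{\delta^{*2}}\qquad\text{as }\delta^*\to0 .
\]
Here $B_K(\delta)$ is the minimax constant of the classical selection problem for normal means, and $B_2(\delta)=2(1-2\delta)\log\{(1-\delta)/\delta\}$. We also obtain the exact constant for the mean shortfall of the cluster means below a cut-off, a basic nested expectation. Sequential sampling inside the clusters is necessary for these rates. Fixing each cluster's sample size before visiting it costs a further factor of order at least $\log\log(1/\delta^*)$. A common, predetermined sample size for all clusters costs at least $(\delta^*)^{-4+o(1)}$ observations.

\section{Introduction}
Many comparisons between populations concern quantities that belong to whole clusters. A government may seek the state in which villages differ least in average income. An economist may seek the region with the least inequality in long-run household income, while each interview records only a fluctuating monthly figure. A geneticist may compare ancestry groups by how far the tumor mutational burden (TMB) of their patients falls below a clinical cut-off, while each biopsy measures that burden with error. In each case the measure is a non-smooth function of the means of primary sampling units (PSUs). These means must be learned from secondary sampling units (SSUs), so the investigator has to decide both how many PSUs to visit and how long to stay in each.

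The indifference-zone formulation of selection is due to Bechhofer \cite{B}. For population means, unequal variances are treated in \cite{DD} and adaptive sampling in \cite{JJT,EMM}. Shivam, Chattopadhyay and Hazra \cite{SCH} carried the problem to multistage surveys and general measures, with the Gini index as the main example. Their aim is a prescribed probability of correct selection from few observations. They prove the asymptotic validity of two procedures that draw PSUs sequentially and take a fixed number of SSUs from each. Their measures are defined through moments of SSU-level values, and they give no lower bound on the cost. Measures of PSU means behave differently. With a fixed number of SSUs per PSU they need not even be identified, as is familiar from segregation indices \cite{DR}.

Related estimation problems arise in nested simulation. For the expected maximum of finitely many conditional means, multilevel Monte Carlo attains root mean square error $\eps$ at cost $O(\eps^{-2}\log^2(1/\eps))$, and at cost $O(\eps^{-2})$ under margin and moment conditions \cite{GG}. Adaptive inner sample sizes are used in \cite{GH}. Wang et al.\ \cite{W} find the adaptive cost of several functionals of a distribution of means, in most cases up to logarithmic or smaller-than-polynomial factors. The closest work is \cite{Curv}. It exhibits two continuously differentiable convex penalties whose nested expectations have adaptive minimax costs of orders $\eps^{-2}$ and $\eps^{-2}\log\log(1/\eps)$. Its lower bound combines perturbations at several scales around one point, as ours does. These results concern orders of magnitude. We know of no earlier exact constant for a problem of this type, and of no earlier determination of the order for the Gini index.

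\subsection{Main contributions of this Article}
We determine the minimax cost of selection, including its constant, for the Gini index and the mean shortfall of PSU means. Under the boundedness and moment assumptions AN1--AN3, for every fixed $K$ and $\delta<1/2$, the cost as $\delta^*\to0$ equals that of Bechhofer's problem with variance $\xi^2\log(1/\delta^*)$, where $\xi^2$ is explicit. The lower bound allows every adaptive design, including returns to earlier PSUs. The upper bound comes from an asymptotically normal estimator with standard error $\eps$ and cost of order $\eps^{-2}\log(1/\eps)$. Under our assumptions, and with error measured in distribution, this is one logarithm below the multilevel bound quoted above. Finally, we show that neither a design with a common second-stage sample size nor a multilevel design with preassigned inner sample sizes can attain this order.

The constant has a simple source. In the hardest populations, the PSU means crowd around one value $a$, at distances spread over about $\log(1/\delta^*)$ scales. The best design is still sampling a PSU after $t$ observations with probability roughly proportional to $\{(\bar X_t-a)^2-\sigma^2/t\}_+$. For a standard normal $Z$, we have $\E(Z^2-1)_+=2/\sqrt{2\pi e}$.

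Section 2 sets out the problem and Section 3 the algorithms. Section 4 states and proves the theorems, and Section 5 concludes. The assumptions and the supporting lemmas are in the Appendix.

\section{Problem Formulation and Multistage Sampling Design}
\subsection{Problem statement}
A PSU is identified with the distribution of the study variable over its SSUs, and its mean is denoted by $\theta$. A population is a probability distribution over PSUs. Let $P$ be the resulting law of $\theta$, with distribution function $F$ and mean $\mu$. The class $\mathcal P$ consists of all populations satisfying AN1--AN3. Thus $\theta\in[0,b]$, $\mu\ge\mu_0$, and every PSU has variance at most $\sigma^2$ and a bounded fourth moment. The shape of the distribution may vary freely between PSUs.

The measure $g$ is either the Gini index or the mean shortfall below a known cut-off $z\in[\mu_0,b)$:
\[
G=\frac{\Delta(P)}{2\mu},\quad \Delta(P)=\iint|\theta-\theta'|\,dP(\theta)\,dP(\theta'),\qquad S=\int(z-\theta)_+\,dP(\theta).
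\]
We put
\begin{equation}\label{xi}
\gamma=\frac1{\sqrt{2\pi e}},\qquad \xi^2=\frac{\gamma\sigma^2}{\mu_0^2}\ \text{ for }g=G,\qquad \xi^2=\frac{\gamma\sigma^2}{2}\ \text{ for }g=S .
\end{equation}
There are $K\ge2$ independent populations in $\mathcal P$, with ordered values $g_{[1]}\le\dots\le g_{[K]}$. The preference zone $\Omega(\delta^*)$ is the set of configurations with $g_{[2]}-g_{[1]}\ge\delta^*$. A correct selection (CS) names the population with value $g_{[1]}$.

\subsection{Multistage sampling design}
At each step a procedure chooses a population, chooses either a new PSU or one already visited, and observes one SSU from it. New PSUs are independent draws from the population. Given the PSU, its SSUs are independent draws from its distribution. This describes sampling with replacement at both stages. When PSUs are drawn with probability proportional to size, $G$ is the usual between-cluster Gini index.

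All choices may depend on the past and on auxiliary randomization. The procedure stops after $N$ SSUs and makes a selection. For $0<\delta<1/2$, call it \emph{valid} if $\Pr(CS)\ge1-\delta$ throughout $\Omega(\delta^*)$, and define
\[
N^*(\delta^*)=\inf_{\text{valid procedures}}\ \sup_{\Omega(\delta^*)}\E N .
\]

\subsection{The normal benchmark}\label{bench}
Let $n_K(d,\delta)$ be the corresponding minimax expected sample size for $K$ normal populations of variance one, when the smallest mean is at least $d$ below the others. Define
\[
B_K(\delta)=\inf_{d>0}d^2n_K(d,\delta).
\]
Bechhofer's single-stage rule shows that this is finite.

A \emph{Brownian procedure} observes $K$ independent unit-variance Brownian motions with drifts $m_1,\dots,m_K$. It advances them in a non-anticipating way and pays the total time observed. It can be run in the normal problem with means $dm_i$. To do so, multiply the observations by $d$, treat them as increments over intervals of length $d^2$, and interpolate with independent Brownian bridges. Total time $t$ then requires at most $t/d^2+K$ observations. Letting $d\to0$ gives
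\begin{equation}\label{brown}
B_K(\delta)\le\sup_{m_{[2]}-m_{[1]}\ge1}\E_m(\text{total time})
\end{equation}
for every Brownian procedure whose error is at most $\delta$ on this set of drifts.

\section{Algorithms for selecting the extreme population}\label{alg}
In the algorithms and proofs we rescale the data so that $\sigma=1$. For a small accuracy $\eps>0$, write
\[
L=\log(1/\eps),\qquad \ell=\sqrt{\log L}.
\]
Thus $e^{C\ell}=L^{o(1)}$ for every constant $C$. Constants $C$ may change from line to line. In this section and in Lemmas \ref{Lpilot}--\ref{Lsum}, constants and $o(1)$ terms are uniform over populations, PSUs, anchors and bands. The cost of an operation is the number of SSUs it uses, and every operation uses fresh SSUs.

\subsection{Estimation algorithm}
We use a device that we call \emph{normalization} (Lemma \ref{Lnorm}). It turns $(1+o(1))n$ independent copies of a variable with mean $m$ and variance at most one into a variable that is nearly $N(m,1/n)$ in total variation. It equalizes variances, as the weighted estimators of \cite{DD,SCH} do.

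\medskip\noindent\textit{Step 1: pilot.} Lemma \ref{Lpilot} supplies a law $\widehat P$ on $[0,b]$, with distribution function $\widehat F$, and a number $\widehat\mu\in[\mu_0,b]$. The pilot is \emph{good} if
\[
\|F-\widehat F\|^2+|\mu-\widehat\mu|\le\eps L^{-1/8},
\]
where the norm is that of $L^2[0,b]$. Let $\nu=\widehat P$ for $G$, and let $\nu$ be the point mass at $z$ for $S$. A draw $a$ from $\nu$ is called an \emph{anchor}. Put $I=\iint|\theta-a|\,dP(\theta)\,d\nu(a)$. The identity $|x-y|=\int\{\one(x\le t)-\one(y\le t)\}^2dt$ gives
\begin{equation}\label{energy}
2\iint|\theta-a|\,dP\,d\widehat P=\Delta(P)+\Delta(\widehat P)+2\|F-\widehat F\|^2 .
\end{equation}
Hence, in the two cases,
\begin{equation}\label{lin}
G=\{I-\Delta(\widehat P)/2-\|F-\widehat F\|^2\}/\mu,\qquad S=(I+z-\mu)/2 .
\end{equation}
It remains to estimate $I$.

\medskip\noindent\textit{Step 2: bands.} Let $r_j=be^{-j\ell}$, and let $J$ be the first index with $r_J\le\eps e^{-\ell}$. Then $J\ell\sim L$. Fix a smooth non-decreasing function $\omega$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $1\le j\le J$ define
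\[
\chi_j(x)=\omega\Big(\frac{|x|}{r_j}\Big)-\omega\Big(\frac{|x|}{r_{j-1}}\Big),\qquad
\psi_j(x)=|x|\chi_j(x),\qquad
\zeta_j(x)=\omega\Big(\frac{2|x|}{r_j}\Big)-\omega\Big(\frac{|x|}{2r_{j-1}}\Big).
\]
The function $\psi_j$ vanishes unless $r_j\le|x|\le2r_{j-1}$. The function $\zeta_j$ equals one on that set and vanishes unless $|x|\in A_j=[r_j/2,4r_{j-1}]$. For $|x|\le b$,
\begin{equation}\label{trunc}
0\le|x|-\sum_{j=1}^J\psi_j(x)\le2r_J=o(\eps).
\end{equation}
In Steps 3 and 4, a band $j$, a PSU and an anchor $a$ are given, and $x=\theta-a$.

\medskip\noindent\textit{Step 3: plain probe.} For a smooth function $f$, we use the randomized multilevel estimator of Blanchet and Glynn \cite{BG}. Draw $k\ge1$ with probability $p_k\propto2^{-5k/4}$ and let $n=\lceil\ell^6/r_j^2\rceil$. Take three samples from the PSU, of sizes $n$, $2^{k-1}n$ and $2^{k-1}n$, and let $x_0,x',x''$ be their means minus $a$. Set
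\[
U_f=f(x_0)+\frac1{p_k}\Big\{f\Big(\frac{x'+x''}2\Big)-\frac{f(x')+f(x'')}2\Big\}.
\]
The \emph{plain probe} $Y^\circ$ is the product of one copy of $U_{\psi_j}$ and $\lceil\ell^2\rceil$ copies of $U_{\zeta_j}$, all independent given the PSU.

\medskip\noindent\textit{Step 4: screened probe.} Let $j\ge\ell^2$, $w=w_j=\ell r_{j-1}$ and $T=\lceil\ell^{10}e^{2\ell}\rceil$. With $Z$ standard normal, define
\[
q_t(v)=\tfrac13\big(1-e^{1/(2t)}\cos v\big)_+,\qquad \bar q_1=1,\qquad
\bar q_t(v)=\E\, q_{t-1}\Big(v+\frac{Z}{\sqrt{t(t-1)}}\Big)\quad(t\ge2).
\]
A \emph{screening} of the PSU proceeds as follows.
\begin{enumerate}
\item[(a)] With probability $1/T$, the PSU passes at once.
\item[(b)] Otherwise take $\lceil w^{-2}\rceil$ SSUs. The PSU fails if their mean differs from $a$ by more than $\ell w$.
\item[(c)] If it has not failed, do the following for $t=1,\dots,T$. Obtain by normalization a variable $X_t^*$ that is nearly $N(\theta,w^2)$, and put $\bar W_t=t^{-1}\sum_{i\le t}(X_i^*-a)/w$. The PSU survives step $t$ with probability $q_t(\bar W_t)/\bar q_t(\bar W_t)$, and otherwise fails. It passes if it survives all $T$ steps.
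\end{enumerate}
To form the \emph{screened probe} $Y$, screen the PSU once, and compute $Y^\circ$ if it passes. If it fails, or if $Y^\circ=0$, put $Y=0$. Otherwise repeat the screening on the same PSU until it has passed $\lceil\ell\rceil$ more times. Let $\Gamma$ be the number of these repetitions divided by $\lceil\ell\rceil$, and put $Y=Y^\circ\Gamma$.

Early abandonment of unpromising units is familiar from sparse recovery \cite{MN}. The factor $\Gamma$ is a Horvitz--Thompson weight \cite{HT}, estimated by inverse sampling because the passing probability is unknown.

\medskip\noindent\textit{Step 5: allocation.} From the pilot compute
\[
R_j(a)=\int\Big\{1-\omega\Big(\frac{|\theta-a|}{r_j}\Big)\Big\}d\widehat P(\theta),\qquad
\pi_j=\int R_j\,d\nu,\qquad e_j=\pi_{j-3}-\pi_{j+2}\quad(j\ge3).
\]
Band $j$ is \emph{regular} if $\ell^2\le j\le J-\ell^2$ and $e_j\le L^{-1/3}$. Let $\mathcal D_j=\{a:R_{j+1}(a)\ge1/\ell\}$ for $G$, and $\mathcal D_j=[0,b]$ for $S$.

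A regular band has two \emph{terms}, $Y\one(a\in\mathcal D_j)$ and $Y\one(a\notin\mathcal D_j)$. Every other band has the single term $Y^\circ$. Each replication of a term uses a new anchor and a new PSU, and nothing is sampled if the indicator is zero.

For each term $\iota$, Lemma \ref{Lsum} gives bounds $v_\iota$ and $c_\iota$ on its second moment and expected cost, computable from the pilot. Put $\Sigma=\sum_\iota\sqrt{v_\iota c_\iota}$. Let $s_0=\mu_0$ for $G$ and $s_0=2$ for $S$. A term $\iota$ of band $j$ is replicated
\begin{equation}\label{alloc}
n_\iota=\Big\lceil\frac{\Sigma}{s_0^2\eps^2}\sqrt{\frac{v_\iota}{c_\iota}}+L^{1/4}\Big(\frac{r_j}\eps\Big)^{9/5}\Big\rceil
\end{equation}
times, and $\widehat I$ is the sum of the resulting averages. The basic estimator is $\widetilde g=\{\widehat I-\Delta(\widehat P)/2\}/\widehat\mu$ for $G$, and $\widetilde g=(\widehat I+z-\widehat\mu)/2$ for $S$.

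\medskip\noindent\textit{Step 6: final estimator.} Choose a large number $n$ and use $\eps\sqrt n$ in place of $\eps$ in Steps 1--5. From a single pilot, generate conditionally independent copies of $\widetilde g$. Normalize the copies of $\widetilde g/(\eps\sqrt n)$ with parameter $n$, and multiply the result by $\eps\sqrt n$. This gives $\widehat g_\eps$. If the total cost exceeds $L^{17/16}\eps^{-2}$, stop and return zero instead. We let $n\to\infty$ sufficiently slowly as $\eps\to0$.

\subsection{Selection algorithm}
Take a nearly minimax procedure for the normal problem with gap $d$, modified as in the proof of Theorem \ref{main} to have bounded sample size and error strictly below $\delta$. Whenever it asks for an observation from population $i$, compute a fresh $\widehat g_\eps$ from that population with $\eps=\delta^*/d$, and supply $\widehat g_\eps/\eps$. Select the population that it selects.

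\section{Theoretical Results}
Throughout this section AN1--AN3 hold, $g$ is $G$ or $S$, and $\xi^2$ is given by \eqref{xi}.

\begin{theorem}\label{est}
As $\eps\to0$, uniformly over $\mathcal P$, the total variation distance between the law of $\widehat g_\eps$ and $N(g,\eps^2)$ tends to zero. The expected cost of $\widehat g_\eps$ is at most $(\xi^2+o(1))\eps^{-2}\log(1/\eps)$.
\end{theorem}

\begin{theorem}\label{main}
For every fixed $K\ge2$ and $0<\delta<1/2$,
\[
\lim_{\delta^*\to0}\frac{\delta^{*2}N^*(\delta^*)}{\log(1/\delta^*)}=\xi^2B_K(\delta).
\]
\end{theorem}

\begin{theorem}\label{fixed}
Fix $K\ge2$, $0<\delta<1/2$ and $0<\eta<1$. There is $c>0$ such that, for all small $\delta^*$, every valid procedure has the following properties.
\begin{enumerate}
\item[(i)] If the number of SSUs from each PSU is fixed when that PSU is drawn, possibly using all earlier data, then
$\sup_{\Omega(\delta^*)}\E N\ge c\,(\delta^*)^{-2}\log(1/\delta^*)\log\log(1/\delta^*)$.
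\item[(ii)] If the same non-random number $k=k(\delta^*)$ of SSUs is taken from every sampled PSU, then
$\sup_{\Omega(\delta^*)}\E N\ge c\,(\delta^*)^{-4+\eta}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{est}:}
First fix $n$ in Step 6, ignore the cap on the cost, and condition on a good pilot. By Lemma \ref{Lsum}, $\widetilde g$ has mean $g+o(\eps)$. Also, $\widetilde g/(\eps\sqrt n)$ has variance at most one, and its central moment of order $5/2$ is bounded by an absolute constant for small $\eps$. By Lemma \ref{Lnorm}, the output is within $Cn^{-1/10}+o(1)$ of $N(g,\eps^2)$ in total variation. Its expected cost, including the pilot, is at most
\[
(n+6n^{9/10})\frac{(\xi^2+o(1))L}{n\eps^2}+\frac{CL^{1/2}}{\eps^2}.
\]
By Markov's inequality, the cap is reached with conditional probability $O(L^{-1/16})$.

The pilot fails to be good with probability $O(L^{-1/8})$. Because of the cap, this event contributes $O(L^{15/16}\eps^{-2})$ to the expected cost. Letting $n\to\infty$ slowly proves both claims. \qed

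\medskip\noindent\textbf{Proof of Theorem \ref{main} (upper bound):}
Fix $d,\eta>0$. Take a valid procedure for the normal problem with expected sample size at most $n_K(d,\delta)+\eta$. With a small fixed probability, replace it by a single-stage rule with error $\delta/2$. Then truncate at a large fixed number $n_0$ of observations. By Markov's inequality, these choices can be made so that the error is at most some $\delta'<\delta$ and the expected sample size is at most $n_K(d,\delta)+2\eta$.

Use this procedure in the selection algorithm. On $\Omega(\delta^*)$, the smallest of the numbers $g_i/\eps$ is at least $d$ below the others. By Theorem \ref{est}, the at most $n_0$ supplied values can be coupled with exact normal observations, except on an event of probability $o(1)$. The algorithm is therefore valid for all small $\delta^*$, and it computes on average at most $n_K(d,\delta)+2\eta+o(1)$ estimates. Given the past, each has expected cost at most $(\xi^2+o(1))d^2\log(1/\delta^*)/\delta^{*2}$. Let $\eta\to0$ and take the infimum over $d$. \qed

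\medskip\noindent\textbf{Proof of Theorem \ref{main} (lower bound):}
Suppose that the lower limit is less than $c\xi^2$, and fix $c'>c$ and a small $\eta>0$. By Lemma \ref{Lsim}, for each $A$ there is a Brownian procedure with error at most $\delta+\eta$ and expected time at most $c'$ whenever $m\in[-A,A]^K$ and $m_{[2]}-m_{[1]}\ge1$. We remove the restriction to a cube.

Observe each Brownian motion for time $\eta$, and let $\widehat m_i$ be its estimated drift. Choose $A_0$ so that $\max_i|\widehat m_i-m_i|\le A_0$ with probability at least $1-\eta^2$. Retain the populations with $\widehat m_i\le\min_k\widehat m_k+2A_0$, and subtract $\min_k\widehat m_k$ from their drifts. Replace the others by simulated motions with drift $3A_0+1$.

On the stated event, the extreme population is retained and all retained drifts lie in $[-A_0,3A_0]$. The extreme population is therefore still smallest by at least one. Run the procedure for $A=3A_0+1$, stopping it at total time $1/\eta$ if necessary. For all $m$ with $m_{[2]}-m_{[1]}\ge1$, the error is at most $\delta+\eta+\eta^2+c'\eta$, and the expected time is at most $c'+(K+1)\eta$.

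Finally, with probability $\sqrt\eta$, use instead a single-stage rule with error $\delta/2$. For small $\eta$ the error is then at most $\delta$, and the expected time is at most $c'+O(\sqrt\eta)$. By \eqref{brown}, $B_K(\delta)\le c'$. Letting $c'\downarrow c$ completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{fixed}:}
Put $\eps=\delta^*$ and let all PSUs be normal with variance one. Suppose that $g(P'')\ge g(P')+\eps$. Compare the configuration $(P',P'',\dots,P'')$ with the one in which the first two populations are exchanged. The chain rule and the data processing inequality for Kullback--Leibler divergence give
\begin{equation}\label{kl}
\E\sum_{\text{sampled PSUs}}(\text{divergence of that PSU's sample})\ \ge\ (1-2\delta)\log\frac{1-\delta}\delta>0 .
\end{equation}

(i) Take $P'=P_0$ and $P''=P_{C\eps}$ from Lemma \ref{Lfam}, with $\rho=1/2$ and $C$ large. For a sample of $t$ SSUs, the likelihood ratio is $1+C\eps H_t$, where $H_t$ is defined before Lemma \ref{Linfo}. This ratio tends to one uniformly. By Lemma \ref{Linfo}(ii), the divergence in either direction is $O(\eps^2t/(L\log L))$. Now apply \eqref{kl}.

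(ii) Let $\theta_0$ and $r$ be as in Subsection \ref{lower}. First consider the laws with mass $u/2$ at each of $\theta_0\pm r$ and mass $1-u$ at $\theta_0$. They have $\Delta=r(2u-u^2)$, and $S=ru/2$ when $\theta_0=z$. Take $u=1/2$ and $u=1/2+C\eps$. The divergence per PSU is $O(\eps^2)$ even if $\theta$ is revealed, so \eqref{kl} gives $\sup\E N\ge ck\eps^{-2}$. This suffices if $k\ge\eps^{-2+\eta}$.

Otherwise we match moments, as in \cite{LNS,CL}. Fix an integer $p\ge2/\eta$. On $[0,1]$, some finitely supported signed measure annihilates $1,x^2,\dots,x^{2p}$ but not $x$. Its positive and negative parts, normalized and symmetrized, are laws on $[-1,1]$ with equal moments up to order $2p$ and different values of $\E|x|$. For $G$ we need different values of $\Delta$. If these values coincide, replace one law by the average of the two, which has larger $\Delta$ by \eqref{energy}.

Let $P'$ and $P''$ be the laws of $\theta_0+C\eps x$, with $C$ large, and put $v=C\eps\sqrt k=o(1)$. Relative to $k$ observations from $N(\theta_0,1)$, the likelihood ratios $M',M''$ of a PSU's sample are at least $e^{-v^2/2}$, by symmetry. Under that reference law, the Hermite expansion gives $\E(M'-M'')^2\le4\sum_{i>2p}v^{2i}/i!$. The divergence per PSU is thus $O(v^{4p})=O(\eps^4)$, and \eqref{kl} gives $\sup\E N\ge c\eps^{-4}$. \qed

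\begin{corollary}
For two populations compared by $G$, as $\delta^*\to0$,
\[
N^*(\delta^*)\sim\sqrt{\frac2{\pi e}}\;\frac{\sigma^2}{\mu_0^2}\,(1-2\delta)\log\Big(\frac{1-\delta}\delta\Big)\frac{\log(1/\delta^*)}{\delta^{*2}} .
\]
\end{corollary}
\begin{proof}
We recall the classical computation of $B_2(\delta)$. Put $a=\log\{(1-\delta)/\delta\}$. Each observation has divergence $d^2/2$ between the mean vectors $(0,d)$ and $(d,0)$. The argument of \eqref{kl} therefore gives $B_2(\delta)\ge2(1-2\delta)a$.

Conversely, observe both Brownian motions at the same rate until their difference reaches $\pm a$. If the drifts differ by $m\ge1$, the error is $1/(1+e^{ma})\le\delta$. The expected total time is $(2a/m)\tanh(ma/2)\le2(1-2\delta)a$. Now use \eqref{brown} and Theorem \ref{main}.
\end{proof}

\begin{remark}\normalfont
Theorem \ref{main} is unchanged in each of the following variants.
\begin{enumerate}
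\item[(a)] Each new PSU carries a fixed extra charge. The pilot has negligible cost, and every completed probe takes at least $\ell$ SSUs from its PSU.
\item[(b)] PSUs may be drawn from chosen strata with known shares. For the upper bound, draw the stratum at random. For the lower bound, make all strata identical.
\item[(c)] The largest value of $g$ is sought. The proofs apply to $-g$. This covers the anomalous population of \cite{SCH} when the direction of the anomaly is known.
\end{enumerate}
\end{remark}

\section{Concluding Remarks}
Under AN1--AN3, selection by the Gini index or the mean shortfall of PSU means has the same first-order minimax cost as selection of a normal mean with variance $\xi^2\log(1/\delta^*)$. For these measures, drawing PSUs sequentially is not enough to reach the optimal order. The second stage must be sequential as well.

The results are worst-case limits. The error terms of our algorithm decrease very slowly, and we make no claim about its performance at practical sample sizes. The constant $B_K(\delta)$ belongs to the normal problem, and we have evaluated it only for $K=2$. Sampling without replacement from small PSUs is not covered.

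\section{Appendix}
\subsection{Assumptions}
The constants $0<\mu_0<b$, $\sigma>0$ and $\kappa\ge3$ are fixed and known.

\smallskip\noindent AN1. Every PSU has mean $\theta\in[0,b]$.

\noindent AN2. The population mean satisfies $\mu\ge\mu_0$.

\noindent AN3. Within every PSU, $\E(X-\theta)^2\le\sigma^2$ and $\E(X-\theta)^4\le\kappa\sigma^4$.

\subsection{Lemmas for the upper bound}
For independent centred variables $X_i$, we use the inequalities of von Bahr and Esseen \cite{vBE} and of Rosenthal \cite{R}:
\[
\E\Big|\sum X_i\Big|^{5/4}\le2\sum\E|X_i|^{5/4},\qquad
\E\Big|\sum X_i\Big|^{5/2}\le C\Big(\sum\E X_i^2\Big)^{5/4}+C\sum\E|X_i|^{5/2}.
\]

\begin{lemma}\label{Lnorm}
Let $X$ have unknown mean $m$, unknown variance $v\le1$, and $\E|X-m|^{5/2}\le A$, where $A\ge1$. For real $n\ge1$, a randomized function of at most $n+6n^{9/10}$ independent copies of $X$ is within $CAn^{-1/10}$ of $N(m,1/n)$ in total variation.
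\end{lemma}
\begin{proof}
Average $(X-X')^2/2$ over $\lceil\sqrt n\rceil$ independent pairs and truncate at one, obtaining $\widehat v$. By the first inequality above, $\E|\widehat v-v|\le CAn^{-1/10}$. Take the mean of $n'=\lceil n+n^{9/10}\rceil$ further copies, and add centred normal noise of variance $s^2=1/n-\widehat v/n'\ge n^{-11/10}/3$.

Condition on $\widehat v$. For a Borel set $B$, the function $x\mapsto\Pr(x+sZ\in B)$ has second and third derivatives bounded by $C/s^2$ and $C/s^3$. Its second-order Taylor remainder at increment $u$ is therefore at most $C|u/s|^{5/2}$. Following Lindeberg, replace the $n'$ copies one at a time by normal variables with the same mean and variance. The probability of $B$ changes by at most $CA(n')^{-3/2}s^{-5/2}\le CAn^{-1/8}$. The resulting law is $N(m,1/n+(v-\widehat v)/n')$, which is within $C|v-\widehat v|$ of $N(m,1/n)$.
\end{proof}

\begin{lemma}\label{Lpilot}
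There is a pilot of cost at most $CL^{1/2}\eps^{-2}$ that is good with probability at least $1-CL^{-1/8}$.
\end{lemma}
\begin{proof}
Let $k_0=\lceil\log_2(L^{1/4}/\eps)\rceil$. For a random PSU, let $\theta_k$ be the mean of its first $4^k$ SSUs, clipped to $[0,b]$. Put $f_k=\one(\theta_k\le\cdot)$ and $f_{-1}=0$. Since $\E|\theta_k-\theta|\le2^{-k}$, we have $\E\|f_k-f_{k-1}\|^2\le C2^{-k}$ and $\|\E f_{k_0}-F\|^2\le2^{-k_0}$.

For $0\le k\le k_0$, average $f_k-f_{k-1}$ over $\lceil2^{3(k_0-k)/2}\rceil$ new PSUs, and add the averages. The cost is at most $C4^{k_0}$ and the mean squared error is at most $C2^{-k_0}$. Let $\widehat F$ be the projection of the result onto the closed convex set of distribution functions in $L^2[0,b]$. Projection does not increase the error.

For $\widehat\mu$, average one SSU from each of $4^{k_0}$ new PSUs and clip to $[\mu_0,b]$. Then $\E|\widehat\mu-\mu|\le C2^{-k_0}$. Markov's inequality completes the proof.
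\end{proof}

In Lemmas \ref{Lplain} and \ref{Lprobe}, expectations are conditional on the PSU and the anchor.

\begin{lemma}\label{Lplain}
The plain probe has mean $\psi_j(x)$ and expected cost at most $C\ell^8r_j^{-2}$. If $|x|\in A_j$, then $\|Y^\circ\|_{5/2}\le|x|\{\chi_j(x)+o(1)\}$. If $|x|\notin A_j$, then $\|Y^\circ\|_{5/2}\le r_jL^{-2}$ and $\Pr(Y^\circ\ne0)\le16\ell^{-6}$.
\end{lemma}
\begin{proof}
Let $f$ be $\psi_j/r_j$ or $\zeta_j$, so that $|f'|\le C/r_j$ and $|f''|\le C/r_j^2$. Write $D_k$ for the expression in braces in $U_f$, and put $u=|x'-x''|/r_j$. Then $|D_k|\le C\min(u,u^2)$. By AN3,
\[
\E|D_k|^{5/2}\le C\E u^4\le C(2^knr_j^2)^{-2}\le C4^{-k}\ell^{-12}.
\]
Moreover, $\sum_kp_k^{-3/2}4^{-k}<\infty$ and $\|f(x_0)-f(x)\|_{5/2}\le C\ell^{-3}$. Hence $\|U_f-f(x)\|_{5/2}\le C\ell^{-3}$. The series $\E f(x_0)+\sum_k\E D_k$ telescopes to $f(x)$, so $U_f$ is unbiased. Its expected cost is at most $Cn$.

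By independence, $\E Y^\circ=\psi_j(x)\zeta_j(x)^{\lceil\ell^2\rceil}=\psi_j(x)$ and
\[
\|Y^\circ\|_{5/2}\le\{\psi_j(x)+Cr_j\ell^{-3}\}\{\zeta_j(x)+C\ell^{-3}\}^{\lceil\ell^2\rceil}.
\]
Both norm bounds follow, since $e^{\ell^2}=L$. If $|x|\notin A_j$, then $U_{\psi_j}\ne0$ requires one of four sample means, each based on at least $n$ SSUs, to err by at least $r_j/2$. Chebyshev's inequality gives the last claim.
\end{proof}

\begin{lemma}\label{Lscreen}
We have $0\le q_t\le\bar q_t$ and $\bar q_t>0$. If the variables $(X_i^*-a)/w$ are exactly $N(y,1)$, the probability $s_t(y)$ of surviving the first $t$ steps of part (c) satisfies
\[
\frac{1-\cos y}3\le s_t(y)\le\frac\gamma{3t}+C\Big(\frac1{t^2}+\frac{|y|}{\sqrt t}+y^2\Big).
\]
\end{lemma}
\begin{proof}
Clearly $q_1<1$ and $\bar q_t>0$. The identity $\E\cos(v+sZ)=e^{-s^2/2}\cos v$ and Jensen's inequality give $\bar q_t\ge q_t$ for $t\ge2$.

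Given $\bar W_t=v$, the variable $\bar W_{t-1}$ is $N(v,1/\{t(t-1)\})$, whatever $y$ is. Also, the $t$th variable is independent of the earlier steps. By induction, the conditional probability of surviving $t$ steps given $\bar W_t$ is $q_t(\bar W_t)$. Thus $s_t(y)=\E q_t(y+Z/\sqrt t)$, and Jensen's inequality gives the lower bound.

For the upper bound, use $1-e^{1/(2t)}\cos v\le e^{1/(2t)}v^2/2-1/(2t)$ and $e^{1/(2t)}\le1+1/t$. These give
\[
q_t(y+Z/\sqrt t)\le\frac1{6t}\Big\{(Z^2-1)_++\frac{Z^2}t+4|Zy|\sqrt t+2y^2t\Big\}.
\]
Finally, $\E(Z^2-1)_+=2\gamma$.
\end{proof}

\begin{lemma}\label{Lprobe}
For $\ell^2\le j\le J$, the screened probe satisfies $\E Y=\psi_j(x)$, $\|Y\|_{5/2}\le e^{C\ell}r_j$ and
\begin{align*}
\E Y^2&\le6w^2\big\{\chi_j(x)+o(1)\one(|x|\in A_j)+L^{-2}\big\},\\
\E(\mathrm{cost})&\le w^{-2}\big\{(2\gamma/3+o(1))\,\ell\,\one(|x|\le r_{j+1})+e^{C\ell}\one(r_{j+1}<|x|\le r_{j-3})+C\big\}.
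\end{align*}
\end{lemma}
\begin{proof}
Since $j\ge\ell^2$, Lemma \ref{Lnorm} shows that each $X_t^*$ costs $(1+o(1))w^{-2}$ and has total variation error at most $Cw^{1/5}\le L^{-10}$. The survival probabilities therefore differ by at most $TL^{-10}$ from those of Lemma \ref{Lscreen} with $y=x/w$.

\emph{Moments.} Let $\beta\ge1/T$ be the probability of passing a screening. We may regard the first screening, $Y^\circ$ and $\Gamma$ as independent. The negative binomial distribution gives
\[
\E\Gamma=1/\beta,\qquad \E\Gamma^2\le(1+1/\ell)/\beta^2,\qquad \|\Gamma\|_{5/2}\le C/\beta .
\]
With Lemma \ref{Lplain}, this proves the first two claims. It also gives $\E Y^2\le(1+1/\ell)\E(Y^\circ)^2/\beta$.

If $|x|\in A_j$, then $e^{-\ell}/(2\ell)\le|y|\le4/\ell$. Part (b) then fails with probability $o(1)$, and Lemma \ref{Lscreen} yields $\beta\ge(1-o(1))x^2/(6w^2)$. If $|x|\notin A_j$, we use $\beta\ge1/T$. In both cases the second moment bound follows from Lemma \ref{Lplain} and $\chi_j^2\le\chi_j$.

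\emph{Cost.} Let $c_{\rm s}\le CTw^{-2}$ be the expected cost of one screening. The expected cost of $Y^\circ$ is at most $C\ell^8r_j^{-2}\le CTw^{-2}$. By Wald's identity, the expected cost of $\Gamma$ is $\lceil\ell\rceil c_{\rm s}/\beta$. Hence
\[
\E(\mathrm{cost})\le c_{\rm s}\{1+\lceil\ell\rceil\Pr(Y^\circ\ne0)\}+C\beta Tw^{-2}.
\]
This is always at most $e^{C\ell}w^{-2}$. Outside $A_j$, the factor in braces is $1+o(1)$.

If $|x|\le r_{j+1}$, then $y^2T\le1$. Lemma \ref{Lscreen} gives $\beta\le C/T$ and
\[
w^2c_{\rm s}\le(1+o(1))\{(\gamma/3)\log T+C\}=(2\gamma/3+o(1))\ell .
\]
If $|x|>r_{j-3}=e^{2\ell}w/\ell$, Chebyshev's inequality shows that part (b) is survived with probability at most $1/T$. Then $\beta\le2/T$ and $w^2c_{\rm s}\le C$.
\end{proof}

\begin{lemma}\label{Lsum}
The numbers $v_\iota,c_\iota$ can be computed from the pilot so that, conditionally on any good pilot,
\[
\E\widetilde g=g+o(\eps),\qquad \operatorname{Var}\widetilde g\le\eps^2,\qquad \E|\widetilde g-\E\widetilde g|^{5/2}\le C\eps^{5/2},
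\]
and the expected cost of $\widetilde g$ is at most $(\xi^2+o(1))L/\eps^2$.
\end{lemma}
\begin{proof}
The sequence $\pi_j$ is non-increasing in $[0,1]$, so $\sum_je_j\le5$. Thus only $O(L^{1/3})$ bands are not regular. For these bands, Lemma \ref{Lplain} allows $v_\iota=e^{C\ell}r_j^2$ and $c_\iota=e^{C\ell}r_j^{-2}$. They contribute $o(\sqrt L)$ to $\Sigma$.

Let $j$ be regular. Put $\lambda=1$ for $G$ and $\lambda=2$ for $S$. We claim that
\begin{equation}\label{half}
\int_{\mathcal D_j}(R_{j-1}-R_j)\,d\nu\le\frac\lambda2(\pi_{j-1}-\pi_j).
\end{equation}
For $S$ this is an identity. For $G$, suppose that $a,a'\in\mathcal D_j$ and $\chi_j(a-a')>0$. The intervals of radius $2r_{j+1}$ around $a$ and $a'$ each have $\widehat P$-mass at least $1/\ell$. All distances between them lie in $A_j$. This forces $e_j\ge\ell^{-2}$, contrary to regularity. So the symmetric measure $\chi_j(a-a')\,d\widehat P(a)\,d\widehat P(a')$ gives no mass to $\mathcal D_j\times\mathcal D_j$. Its total mass is $\pi_{j-1}-\pi_j$, and \eqref{half} follows.

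Next we pass from $\widehat P$ to $P$. Integration by parts and the Cauchy--Schwarz inequality show that this changes $R_i(a)$ by at most $Cr_i^{-1/2}\|F-\widehat F\|$. For $i\le j+2$ the change is at most $L^{-2}$, because $j\le J-\ell^2$. Thus, up to errors $O(L^{-2})$ and for $\theta$ drawn from $P$,
\begin{gather*}
\E\chi_j(x)=R_{j-1}(a)-R_j(a),\qquad \Pr(|x|\le r_{j+1})\le R_{j+1}(a),\\
\Pr(|x|\in A_j)\le\Pr(r_{j+1}<|x|\le r_{j-3})\le R_{j-3}(a)-R_{j+2}(a).
\end{gather*}
Now integrate the bounds of Lemma \ref{Lprobe}, noting that $e^{C\ell}e_j=o(1)$. For the term with $a\in\mathcal D_j$, we may take
\[
v_\iota=6w_j^2\Big\{\frac\lambda2(\pi_{j-1}-\pi_j)+o(1)e_j+CL^{-2}\Big\},\qquad
c_\iota=\frac{2\gamma\ell}{3w_j^2}\{\pi_j+o(1)\}.
\]
The $o(1)$ terms here are positive numbers that do not depend on the population or on $j$. For the other term we have $R_{j+1}(a)<1/\ell$, so we may take $v_\iota=Cw_j^2(e_j+L^{-2})$ and $c_\iota=Cw_j^{-2}$.

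By the Cauchy--Schwarz inequality, terms of the second kind contribute $O(\sqrt J)=o(\sqrt L)$ to $\Sigma$. Terms of the first kind contribute at most
\[
\Big[4\gamma\ell J\Big\{\frac\lambda2\sum_j\pi_j(\pi_{j-1}-\pi_j)+o(1)\Big\}\Big]^{1/2}.
\]
The sum is at most $\int_0^1u\,du=1/2$. Therefore $\Sigma^2\le(\lambda\gamma+o(1))L=(s_0^2\xi^2+o(1))L$.

The allocation \eqref{alloc} gives $\operatorname{Var}\widehat I\le s_0^2\eps^2$, and so $\operatorname{Var}\widetilde g\le\eps^2$. Every term has $c_\iota\le e^{C\ell}r_j^{-2}$, and $r_J>\eps e^{-2\ell}$. The expected cost is thus at most
\[
\frac{\Sigma^2}{s_0^2\eps^2}+e^{C\ell}\sum_jr_j^{-2}\Big\{1+L^{1/4}\Big(\frac{r_j}\eps\Big)^{9/5}\Big\}\le\frac{(\xi^2+o(1))L}{\eps^2}.
\]
The last sum in Rosenthal's inequality is at most
\[
e^{C\ell}\sum_\iota n_\iota^{-3/2}r_j^{5/2}\le e^{C\ell}L^{-3/8}\eps^{5/2}\sum_j(r_j/\eps)^{-1/5}=o(\eps^{5/2}),
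\]
which gives the moment bound. The probes are unbiased, so the bias bound follows from \eqref{lin}, \eqref{trunc} and the goodness of the pilot.
\end{proof}

\subsection{Lemmas for the lower bound}\label{lower}
Here $\eps=\delta^*$ and every PSU is $N(\theta,1)$. Put $(\theta_0,k)=(\mu_0,4)$ for $G$ and $(\theta_0,k)=(z,2)$ for $S$. Let $r=\min(\theta_0,b-\theta_0)$ and $x=\theta-\theta_0$. Fix $0<\rho<1$. Constants and $o(1)$ terms may now depend on $\rho$.

Under the law $P_0$, let $x=0$ with probability $p_0=(1-\rho)^{1/k}$. The remaining mass lies at $x=\pm re^{-uL}$ with a symmetric sign, where $u\in(0,\rho)$ has sub-probability density $k^{-1}(1-u)^{1/k-1}$. Define
\[
h(x)=\frac{\sqrt{k(1-u)}}{|x|}\quad(x\ne0),\qquad h(0)=-\frac1{p_0}\int_{x\ne0}h\,dP_0,\qquad dP_s=(1+sh)\,dP_0 .
\]
Then $\int h\,dP_0=0$ and $|h|\le C\eps^{-\rho}$. Let $R(v)=P_0(|x|\le v)$. On the non-zero part of the support we have $R(|x|)=(1-u)^{1/k}$ and
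\begin{equation}\label{dens}
h\le\frac2{|x|},\qquad h\,dP_0\le\frac{C\,dx}{Lx^2},\qquad h^2\,dP_0=\frac{R(|x|)\,dx}{2L|x|^3}.
\end{equation}
Moreover, for all $v>0$,
\begin{equation}\label{slow}
R(v)\ge p_0,\qquad R(Lv)-R(v/L)\le C(\log L)/L .
\end{equation}

\begin{lemma}\label{Lfam}
For fixed $A$, small $\eps$ and $|s|\le A\eps$, the law $P_s$ defines a population in $\mathcal P$. Uniformly in such $s$,
\[
g(P_s)=g(P_0)+\frac{\rho\,\xi}{2\sqrt\gamma}\,s+o(\eps).
\]
\end{lemma}
\begin{proof}
We have $|sh|=o(1)$, and $P_s$ is symmetric about $\theta_0\ge\mu_0$. This proves the first claim. For $S$, the change is exactly $(s/2)\int|x|h\,dP_0=\rho s/(2\sqrt2)$.

For $G$, put $f(x)=\int|x-x'|\,dP_0(x')$. By symmetry and \eqref{slow},
\[
f(x)-f(0)=\int_0^{|x|}R(v)\,dv=|x|\{R(|x|)+o(1)\}.
\]
The coefficient of $s$ in $\Delta(P_s)$ is therefore
\[
2\int\{f(x)-f(0)\}h\,dP_0=2\int_0^\rho(1-u)^{1/4}\cdot2(1-u)^{1/2}\cdot\tfrac14(1-u)^{-3/4}du+o(1)=\rho+o(1).
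\]
In the coefficient of $s^2$, we may replace $|x-x'|$ by $|x-x'|-|x'|$, because $\int h\,dP_0=0$. Its modulus is thus at most $\int|xh|\,dP_0\int|h|\,dP_0\le C\eps^{-\rho}$. The quadratic term is $O(\eps^{2-\rho})=o(\eps)$. Division by $2\mu_0$ finishes the proof.
\end{proof}

For one PSU, the partial sums of $X-\theta_0$ are the values at integer times of a Brownian motion $W_t$ with drift $x$. Let $\E$ refer to $x\sim P_0$ and $\E^\circ$ to $x=0$. Define
\[
\Lambda_t(x)=e^{xW_t-x^2t/2},\qquad M_t=\int\Lambda_t\,dP_0\ge p_0,\qquad H_t=\frac1{M_t}\int h\Lambda_t\,dP_0 .
\]
Then $H_t$ is the posterior mean of $h$, so it is a martingale under $\E$ with $H_0=0$. For the first $t$ observations, the likelihood ratio of $P_s$ to $P_0$ is $1+sH_t$. The next lemma bounds the information about $s$ that any stopping rule can obtain per observation.

\begin{lemma}\label{Linfo}
(i) Uniformly over bounded integer-valued stopping times $\tau\ge0$,
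\[
\E H_\tau^2\le\frac{1+o(1)}{4\gamma L}\,\E\tau .
\]
(ii) For every non-random $t$, $\E H_t^2\le Ct/(L\log L)$.
\end{lemma}
\begin{proof}
Put $y=W_t/\sqrt t$ and let $1\le A<L$. Split the non-zero values of $x$ into sets $E_1,E_2,E_3$, on which $|x|\sqrt t$ lies in $(0,A)$, $[A,L]$ and $(L,\infty)$, respectively. Since $\int h\,dP_0=0$, we have $H_t=a_1+a_2+a_3$, where
\[
M_ta_1=\int_{E_1}h(\Lambda_t-1)\,dP_0-\int_{E_2\cup E_3}h\,dP_0,\qquad M_ta_i=\int_{E_i}h\Lambda_t\,dP_0\quad(i=2,3).
\]
For $0\le v\le A$, we have $|e^{-v^2/2}\cosh(vy)-1|\le v^2(1+y^2)e^{A|y|}$. By symmetry and \eqref{dens},
\begin{equation}\label{a13}
M_t|a_1|\le\frac{CA\sqrt t}L(1+y^2)e^{A|y|},\qquad |a_3|\le\frac{2\sqrt t}L .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{dens},
\begin{equation}\label{a2}
M_ta_2^2\le\int_{E_2}h^2\Lambda_t\,dP_0\le\frac{tR(L/\sqrt t)}{2L}\,\mathcal I_A(y),\qquad
\mathcal I_A(y)=\int_{|v|\ge A}\frac{e^{vy-v^2/2}}{|v|^3}\,dv .
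\end{equation}

For non-random $t$, the variable $y$ is standard normal under $\E^\circ$, and $\E^\circ\mathcal I_A(y)=A^{-2}$. Hence
\[
\E H_t^2=\E^\circ M_tH_t^2\le Ct\big\{A^6e^{2A^2}L^{-2}+A^{-2}L^{-1}\big\}.
\]
The choice $A^2=(\log L)/4$ proves (ii).

For (i), define an even function $\Psi\ge0$ by $\Psi=0$ on $[-1,1]$ and
\[
\Psi(y)=2(y^2-1)\int_1^{y}\frac{e^{(v^2-1)/2}-v}{(v^2-1)^2}\,dv\qquad(y>1).
\]
The numerator is non-negative and has a double zero at $v=1$. So $\Psi$ is $C^1$, with a locally bounded and piecewise continuous second derivative. For a smooth function $f$ and $y>1$,
\[
\Big(\tfrac12\partial_y^2-\tfrac y2\partial_y+1\Big)\{(y^2-1)f\}=\frac{e^{y^2/2}}{2(y^2-1)}\big\{e^{-y^2/2}(y^2-1)^2f'\big\}' .
\]
It follows that
\begin{equation}\label{ode}
\tfrac12\Psi''(y)-\tfrac y2\Psi'(y)+\Psi(y)=\one(|y|>1)\qquad(|y|\ne1).
\end{equation}
As $|y|\to\infty$, we have $\Psi(y)\sim2e^{-1/2}e^{y^2/2}|y|^{-3}$ and $\mathcal I_1(y)\sim\sqrt{2\pi}\,e^{y^2/2}|y|^{-3}$. Thus $\mathcal I_1/\Psi\to1/(2\gamma)$. Also, $\mathcal I_A\downarrow0$ uniformly on compact sets as $A\to\infty$. Given $0<\eta<1$, we can therefore fix $A$ so that
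\[
\mathcal I_A(y)\le\frac{1+\eta}{2\gamma}\Psi(y)+\eta\qquad\text{for all }y .
\]

Let $\widetilde R(t)=\int e^{-x^2t/2}dP_0$. This function is non-increasing, and $p_0\le\widetilde R(t)\le M_t$ by symmetry. Since $\widetilde R(t)\ge e^{-1/(2L^2)}R(1/(L\sqrt t))$, \eqref{slow} gives $R(L/\sqrt t)\le(1+o(1))\widetilde R(t)$ uniformly in $t$. We also have
\[
H_t^2\le(1+\eta)a_2^2+\frac4\eta(a_1^2+a_3^2),\qquad (1+y^2)^2e^{2A|y|}\le C_A\{1+\Psi(y)\}.
\]
Put $\Phi_t=\widetilde R(t)\,t\,\Psi(W_t/\sqrt t)$ and $\Phi_0=0$. Combining these bounds with \eqref{a13} and \eqref{a2} yields, uniformly in $t$ and $W_t$,
\begin{equation}\label{point}
M_tH_t^2\le\frac{(1+\eta)^2+o(1)}{4\gamma L}\,\Phi_t+\frac{C\eta+o(1)}L\,tM_t ,
\end{equation}
where $C$ does not depend on $\eta$.

By It\^o's formula and \eqref{ode}, the drift of $\Phi_t$ under $\E^\circ$ is $\widetilde R(t)\one(|y|>1)+\widetilde R'(t)t\Psi(y)$. This is at most $\widetilde R(t)\le M_t$. Since $\Phi\ge0$, localization and Fatou's lemma give, for $0<t_0<1$,
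\[
\E^\circ\Phi_\tau\le\E^\circ\Phi_{\tau\vee t_0}\le\E^\circ\Phi_{t_0}+\int_0^\infty\E^\circ\{M_t\one(\tau>t)\}\,dt\le t_0\,\E\Psi(Z)+\E\tau .
\]
The asymptotic form of $\Psi$ shows that $\E\Psi(Z)<\infty$, so $\E^\circ\Phi_\tau\le\E\tau$. Evaluate \eqref{point} at $\tau$ and apply $\E^\circ$. Since $\eta$ is arbitrary, (i) follows.
\end{proof}

\begin{lemma}\label{Lsim}
Suppose that, along a sequence $\eps=\delta^*\to0$, there are valid procedures with $\sup\E N\le c\xi^2L/\eps^2$. Let $c'>c$ and $A,\eta>0$. Then some Brownian procedure has error at most $\delta+\eta$ and expected time at most $c'$ for all $m\in[-A,A]^K$ with $m_{[2]}-m_{[1]}\ge1$.
\end{lemma}
\begin{proof}
Choose $\rho$ with $c/\rho^4<c'$. Put $\alpha=2\sqrt\gamma\,\eps/(\rho^2\xi)$ and $\beta=2\alpha\sup|h|$, so that $\beta\to0$. Give population $i$ the law $P_{\alpha m_i}$, and write $\E_m$ for the corresponding expectation. By Lemma \ref{Lfam}, $g_i=g(P_0)+m_i\eps/\rho+o(\eps)$. The configuration therefore lies in $\Omega(\eps)$ for small $\eps$, and its extreme population is the one with the smallest $m_i$. All estimates below are uniform in the stated $m$. Truncate the procedure at $\lceil\eps^{-3}\rceil$ observations, which adds $o(1)$ to its error.

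\emph{Total information.} At step $n$, let $D_n$ be the change in $\alpha H$ for the PSU that is sampled. Given the past, and under the reference configuration $m=0$, this change has mean zero and satisfies $|D_n|\le\beta$. Let $v_n$ be its conditional variance under that configuration, and put $V=\sum_{n\le N}v_n$.

Generate the observation sequences of all potential PSUs in advance. Fix one PSU, and condition on all other sequences and on the auxiliary randomization. The number $\tau$ of observations taken from this PSU is then a bounded stopping time for its own sequence. If the PSU is drawn from $P_0$, its expected contribution to $V$ is $\alpha^2\E H_\tau^2$. Drawing it from $P_{\alpha m_i}$ instead changes all non-negative expectations by a factor $1+O(\beta)$. Applying Lemma \ref{Linfo}(i) and summing over PSUs gives
\begin{equation}\label{V}
\E_mV\le\frac{(1+o(1))\alpha^2}{4\gamma L}\,\E_mN\le\frac c{\rho^4}+o(1).
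\end{equation}

\emph{Simulation.} We use Skorokhod's embedding. Suppose that step $n$ samples population $i$. The conditional reference law of $D_n$ is a mixture of centred laws on pairs $\{u,u'\}$ with $-\beta\le u\le0\le u'\le\beta$. Draw such a pair, and run Brownian motion $i$ until its increment reaches $u$ or $u'$. Take this increment as $D_n$. Then generate the requested SSU from its conditional reference law given $D_n$ and the past.

Under drift $m_i$, the generator applied to $(v-u)(u'-v)$ equals $-1+O(\beta)$ on $[u,u']$. The expected exit time is thus $(1+O(\beta))|uu'|$, and the expected exit value is $m_i$ times this. Consequently, the probability of each endpoint $v$ is its reference probability multiplied by $1+m_iv+O(\beta|v|)$. After averaging over the pair, the step takes conditional expected time $(1+O(\beta))v_n$. The simulated SSU has conditional density $1+m_iD_n+O(\beta|D_n|)$ relative to the reference law.

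In the true sampling experiment, the corresponding density is
\[
\frac{1+m_i(\alpha H+D_n)}{1+m_i\alpha H}=1+m_iD_n+O(\beta|D_n|),
\]
where $H$ is the value before the step. The conditional Kullback--Leibler divergence between the true and simulated steps is therefore $O(\beta^2v_n)$. By the chain rule, \eqref{V} and Pinsker's inequality, the two complete records are within $O(\beta)$ in total variation.

Finally, stop the simulation before any step that would make $\sum v_n$ exceed $\beta^{-1/2}$. By \eqref{V} and the total variation bound, this happens with probability $o(1)$. The error of the resulting Brownian procedure is thus at most $\delta+o(1)$. Its expected time is at most
\[
(1+O(\beta))\{\E_mV+O(\beta)\beta^{-1/2}\}\le c/\rho^4+o(1).
\]
A sufficiently small $\eps$ in the sequence gives the required procedure.
\end{proof}

\end{document}
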